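# Efficient Identification of Continuous-time Systems from Fast-sampled Stationary Inputs with Unknown Intersample Behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory of refined instrumental variable methods for continuous-time systems requires the input to be known between the samples. We study when this knowledge can be dropped. The system is stable and of known orders, with $m$ zeros and relative degree $r\ge1$, and the output noise is Gaussian with short memory. The input is a stationary Gaussian or linear Lévy-driven process. Its unknown spectrum is a smooth part of order $|\omega|^{-\alpha}$ plus an arbitrary part of order $|\omega|^{-\beta}$, where $1<\alpha\le\beta$. There are $N$ samples at period $T$, with $T\to0$ and $NT\to\infty$. If $NT^{2\beta}\to0$, a non-iterative instrumental variable estimator attains the Cramér-Rao lower bound of an observer who sees the whole input path. For rational input spectra it suffices that $T(\log N)^\sigma\to0$ for some $\sigma>1$. If $\beta=\alpha$ or $2m\le\alpha+1$, we find the exact threshold: the bound is uniformly attainable if and only if $NT^{2(\beta+r)}\to0$, and the minimax rate is $N^{-1/2}+T^{\beta+r}$. The converse rests on explicit pairs of systems with identically distributed sampled data, which also rule out consistency over the input class at a fixed sampling period.

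## 1 Introduction

A continuous-time (CT) system responds to the whole path of its input, while an estimator usually sees only samples of that path. The standard remedy is to interpolate, for example with a zero-order hold (ZOH) or a first-order hold (FOH). The Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) [16] works in this way. A wrong interpolation can cause large errors [11].

Pan, Welsh, González and Rojas [9] derived the asymptotic Cramér-Rao lower bound (CRLB) for the CT output error model. They showed that it depends on the intersample behaviour of the input only, and that a consistent SRIVC estimator attains it when this behaviour is known exactly. With a wrong interpolation of the input, SRIVC is in general not even consistent [8]. The efficient indirect method of [4] and the multisine estimator of [3] also need the input between the samples. These results therefore exclude inputs that are merely observed, such as rainfall, temperature or the output of another system.

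It is classical that aliasing distorts the relation between sampled processes [2,13] and can destroy identifiability [6]. The discretisation bias of least squares estimates of CT models has been analysed and reduced in [14]. For parametric diffusions, Kessler [7] obtained efficiency at arbitrary polynomial sampling rates by expanding the transition law. That route is closed here, since the law of the input is an infinite-dimensional unknown. To our knowledge, it has not been determined how fast one must sample for ignorance of the intersample behaviour to cost nothing.

This paper addresses that question for stationary inputs, under Assumptions 1–4 below and in the limit $T\to0$, $NT\to\infty$. The exponent $\alpha$ measures the roughness of the input, which limits the accuracy of interpolation. The exponent $\beta$ measures the irregular part of its spectrum, and is arbitrarily large for rational and Matérn spectra. There are three main results.

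1. **Roughness is no obstacle.** The CRLB for a fully observed input is attained whenever $NT^{2\beta}\to0$ (Theorem 2). For rational spectra a polylogarithmic sampling frequency suffices (Corollary 4). In the first order example of Section 4, the bias of SRIVC with a FOH is negligible only if $1/T\gg N^{1/4}$.
2. **Some information is always lost.** At every $T\le1$ the class contains systems at distance of order $T^{\beta+r}$ whose sampled data have exactly the same law (Theorem 5).
3. **This loss sets the threshold.** If $\beta=\alpha$ or $2m\le\alpha+1$, uniform efficiency is possible exactly when $NT^{2(\beta+r)}\to0$ (Theorem 7). The first case covers every system when only a decay bound on the spectrum is known. The second covers every $\beta$ for all systems with at most one zero.

The estimator does not interpolate. The covariance functions of the signals obey the differential equation of the system, and the smooth part of the spectrum makes them singular only at lag zero. We therefore test the equation against smooth kernels, placed away from that lag when $\beta>\alpha$ is to be exploited. The key fact is that these tests, with input and output instruments together, retain all the Fisher information. Output instruments alone gain $r$ further orders in $T$, because the system acts as an anti-aliasing filter.

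Several ingredients are borrowed. Smooth test kernels are Shinbrot's modulating functions [12]. Lagged and optimally weighted instruments are standard [5,15], as is approaching an efficiency bound with a growing set of moments [1].

Section 2 defines the model and the estimator. Section 3 contains the theorems and their proofs, Section 4 works through an example, and Section 5 concludes. Four lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 System and Model Definitions

Let $p$ be the differential operator, and let $G=B/A$ with
$$A(p)=a_1p^n+\dots+a_np+1,\qquad B(p)=b_0p^m+\dots+b_m,$$
$$\theta=[a_1\ \dots\ a_n\ \ b_0\ \dots\ b_m]^\top .$$
A star marks the true system, and $r=n-m$. The data are $u(t_k)$ and $y(t_k)$ for $t_k=kT$, $k=1,\dots,N$, where $0<T\le1$ and
$$x(t)=G^*(p)u(t),\qquad y(t_k)=x(t_k)+v(t_k).$$
All signals are in stationary operation. The gradient of $x(t)$ with respect to the parameters is
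$$\psi(t)=\Big[-\tfrac{p^nB^*}{A^{*2}}\ \ \dots\ \ -\tfrac{pB^*}{A^{*2}}\ \ \ \tfrac{p^m}{A^*}\ \ \dots\ \ \tfrac1{A^*}\Big]^\top u(t).$$

We write $\omega_s=2\pi/T$, $\langle\omega\rangle=(1+\omega^2)^{1/2}$, $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and $f^\vee(t)=f(-t)$. The input spectrum $\Phi$ is normalised by $\mathbb E\{u(t)u(0)\}=\frac1{2\pi}\int\Phi(\omega)e^{i\omega t}d\omega$. In frequency-domain formulas, $A$, $B$ and $G$ are evaluated at $i\omega$.

### 2.2 The Estimator

Fix a smooth function $f_0\ge0$, not identically zero, supported in $[-1,1]$. A *kernel* is a function $f(t)=f_0((t-\tau)/s)$ with rational $\tau$ and rational $s>0$. It is *gapped* if $|\tau|>s$, so that it vanishes near the origin.

A *design* is a fixed enumeration $(f_j,\xi_j)$, $j\ge1$, of all pairs of a kernel and an instrument signal in one row of the following table. The last column will be the order of the bias.

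| Design | Kernels | Instruments $\xi_j$ | Restriction | $\gamma$ |
|---|---|---|---|---|
| D1 | gapped | $u$ and $y$ | none | $\beta$ |
| D2 | gapped | $y$ | $2m\le\alpha+1$ | $\beta+r$ |
| D3 | all | $y$ | none | $\alpha+r$ |

For smooth compactly supported $f$, let $f*w$ denote CT convolution, and let
$$(f\star w)(t_k)=T\sum_lf(lT)\,w(t_{k-l})$$
be its sampled version.

In D3 the noise in the instrument is correlated with neighbouring output samples, so we replace those samples by extrapolated values. Let $q=\lceil(\log T)^2\rceil$, $\Delta=(2q+1)T$ and $\nabla w(t)=w(t)-w(t-\Delta)$, and fix an integer $Q\ge\alpha+2r$. Define
$$(f\diamond w)(t_k)=T\sum_{|l|\le q}f(lT)\,(\nabla^Qw)(t_{k-l}),\qquad y_f=f\star y-f\diamond y. \tag{1}$$
Expanding $\nabla^Q$ shows that $y_f(t_k)$ contains no sample $y(t_{k-l})$ with $|l|\le q$. If $f$ vanishes near the origin, then $f\diamond y=0$ for small $T$, so this correction is inactive in D1 and D2.

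Keep the first $J$ pairs of the design, and form the regressors
$$\varphi_j=\big[-y_{f_j^{(n)}}\ \dots\ -y_{f_j^{(1)}}\ \ \ f_j^{(m)}\star u\ \dots\ f_j\star u\big]^\top .$$
Choose $\tau_0$ so that $f_1,\dots,f_J$ are supported in $[1-\tau_0,\tau_0-1]$. Let $\mathcal K$ be the set of $k$ with $t_1+\tau_0\le t_k\le t_N-\tau_0$, let $N'=|\mathcal K|$, and let $\operatorname{av}\{\cdot\}$ denote the average over $k\in\mathcal K$.

**Definition 1 (Estimator).** Let $H$ have rows $\operatorname{av}\{\xi_j\varphi_j^\top\}$ and let $g$ have entries $\operatorname{av}\{\xi_jy_{f_j}\}$, for $j\le J$. Compute $\theta_0^N=(H^\top H)^{-1}H^\top g$, with denominator polynomial $A_0$. For $\rho>0$, put
$$z_j^N=(A_0(p)f_j)^\vee\star\xi_j,\qquad W^N=\big(\operatorname{av}\{z^Nz^{N\top}\}+\rho I\big)^{-1},$$
$$\theta^N=(H^\top W^NH)^{-1}H^\top W^Ng. \tag{2}$$
If any of these quantities is undefined, set $\theta^N=0$.

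The estimator needs neither an initial model nor a model of the input or the noise.

### 2.3 Uniform Efficiency

An *experiment* consists of $\theta^*$ and the laws of $u$ and $v$. Section 3 specifies a class $\mathcal C$ of experiments. Unless stated otherwise, limits are taken with
$$N\to\infty,\qquad T=T_N\to0,\qquad NT\to\infty. \tag{3}$$
A statement holds *uniformly* if it holds along every sequence of experiments in $\mathcal C$, one for each $N$. Constants in $O(\cdot)$ may depend on $\mathcal C$ and on the tuning of the estimator, but not on $N$, $T$ or the experiment.

Let $c_l=\mathbb E\{v(t_l)v(t_0)\}$, and define
$$\lambda=\sum_lc_l,\qquad\mathcal I=\mathbb E\{\psi(t)\psi^\top(t)\},\qquad P_{CR}=\lambda\,\mathcal I^{-1}. \tag{4}$$
For white noise, $\lambda$ is the noise variance and $P_{CR}$ is the bound in [9, Theorem 1].

**Definition 2 (Uniform efficiency).** An estimator $\vartheta^N$ is *uniformly efficient* on $\mathcal C$ if $\sqrt N\,P_{CR}^{-1/2}(\vartheta^N-\theta^*)\to\mathcal N(0,I)$ in distribution, uniformly.

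## 3 Theoretical Results

Fix numbers $1<\alpha\le\beta<\infty$ and $L\ge1$. The class $\mathcal C=\mathcal C(\alpha,\beta,L)$ consists of the experiments that satisfy the following assumptions.

**Assumption 1.** The orders are known and $r\ge1$. The parameter $\theta^*$ lies in a fixed compact set $\Theta$ with non-empty interior. On $\Theta$, $a_1b_0\neq0$, the zeros of $A$ have negative real parts, and $A$ and $B$ are coprime.

**Assumption 2.** The noise is a zero-mean stationary Gaussian sequence, independent of $u$, with $|c_l|\le Le^{-|l|/L}$ and $\sum_lc_le^{-il\omega}\ge1/L$ for all $\omega$.

**Assumption 3.** The input is zero-mean and stationary. Either it is Gaussian, or $u(t)=\int h(t-s)\,d\Lambda(s)$, where $|h(t)|\le L\langle t\rangle^{-1}$ and $\Lambda$ is a zero-mean Lévy process with $\mathbb E\Lambda(1)^2=1$ and $\mathbb E\Lambda(1)^4\le L$.

**Assumption 4.** We have $\Phi\ge1/L$ on some interval of length $1/L$ in $[-L,L]$. Moreover $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ has $\nu=\lceil\beta-\alpha\rceil$ continuous derivatives and
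$$|\Phi_1^{(j)}(\omega)|\le L\langle\omega\rangle^{-\alpha-j}\quad(0\le j\le\nu),\qquad|\Phi_2(\omega)|\le L\langle\omega\rangle^{-\beta}.$$

For $\beta=\alpha$ the decomposition is only a decay bound on $\Phi$. A rational spectrum, or a Matérn spectrum $C(\omega_0^2+\omega^2)^{-\alpha/2}$, satisfies Assumption 4 for every $\beta$, with $\Phi_2=0$ and a suitable $L$.

### 3.1 Asymptotic Cramér-Rao Lower Bound

We first check that (4) is the right benchmark for coloured noise as well.

**Theorem 1 (Bound for a fully observed input).** *Under Assumptions 1–4, $\mathcal I$ is uniformly positive definite. Let $I_N$ be the Fisher information of an observer who sees the whole path of $u$ and the samples $y(t_1),\dots,y(t_N)$, and who knows the laws of $u$ and $v$. Then $I_N/N-P_{CR}^{-1}\to0$ uniformly.*

*Proof of Theorem 1.* A linear combination of the entries of $\psi$ has transfer function $(A^*\tilde B-B^*\tilde A)/A^{*2}$, with $\deg\tilde A\le n$ and $\tilde A(0)=0$. If it vanishes, coprimeness makes $\tilde A$ a constant multiple of $A^*$. Hence $\tilde A=0$, and then $\tilde B=0$. A non-zero rational function has positive energy on every interval. Assumption 4 and compactness therefore give $\mathcal I\succeq cI$ for some $c>0$.

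Let $C_N$ be the covariance matrix of the $N$ noise samples, and let $\Psi$ have rows $\psi^\top(t_k)$. Given $u$, the output is Gaussian and only its mean depends on $\theta$. Thus $I_N=\mathbb E\{\Psi^\top C_N^{-1}\Psi\}$. Now
$$C_N^{-1}\Psi=\lambda^{-1}\Psi+\lambda^{-1}C_N^{-1}(\lambda\Psi-C_N\Psi),$$
where $\|C_N^{-1}\|\le L$ and $\lambda\ge1/L$. The entries of $\psi$ have spectra of order $\langle\omega\rangle^{-\alpha-2}$, so Lemma 11 applies to them. By the Cauchy-Schwarz inequality, $I_N/N=\lambda^{-1}\mathcal I+o(1)$. ∎

### 3.2 Asymptotic Distribution of the Estimates

The next theorem shows that the samples alone suffice to reach this benchmark.

**Theorem 2 (Efficiency without the intersample behaviour).** *Suppose that Assumptions 1–4 and (3) hold. Use D1, D3, or D2 if $2m\le\alpha+1$, and let $\gamma$ be the exponent of the design.*

1. *For every $\eta>0$ there are $J_0$ and $\rho_0>0$ such that, for all fixed $J\ge J_0$ and $0<\rho\le\rho_0$, uniformly,*
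$$\theta^N-\theta^*=N^{-1/2}P^{1/2}X_N+O_p(T^\gamma),\qquad X_N\xrightarrow{dist.}\mathcal N(0,I). \tag{5}$$
*Here $P$ is a deterministic matrix with $P_{CR}\preceq P\preceq(1+\eta)P_{CR}$.*

2. *If $NT^{2\gamma}\to0$, there are sequences $J_N$ and $\rho_N$, not depending on the experiment, for which $\theta^N$ is uniformly efficient.*

*Proof of Theorem 2.* Let $\xi_j^\circ\in\{u,x\}$ be the noise-free version of $\xi_j$, and put
$$\kappa_j=A^*(p)f_j,\qquad z_j=\kappa_j^\vee*\xi_j^\circ, \tag{6}$$
$$\Sigma=\mathbb E\{zz^\top\},\qquad M=\mathbb E\{z\psi^\top\},\qquad W=(\Sigma+\rho I)^{-1}.$$
The functions $\kappa_j$ and $B^*(p)f_j$ are combinations of finitely many fixed functions with bounded coefficients. Lemma 9 therefore applies to them uniformly. Also $N'/N\to1$ by (3).

*Step 1: the limiting covariance.* For any matrix $\Gamma$ of the size of $M$, expanding $(M-W^{-1}\Gamma)^\top W(M-W^{-1}\Gamma)\succeq0$ gives
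$$M^\top WM\succeq\mathcal I-\mathbb E\{(\psi-\Gamma^\top z)(\psi-\Gamma^\top z)^\top\}-\rho\,\Gamma^\top\Gamma .$$
Take $J_0$ and $\Gamma$ from Lemma 12, padding $\Gamma$ with zeros if $J>J_0$, and then take $\rho_0$ small. Since $\mathcal I\succeq cI$, we obtain
$$M^\top WM\succeq(1+\eta)^{-1}\mathcal I \tag{7}$$
throughout $\mathcal C$. In particular, $M^\top M\succeq\rho M^\top WM$ is uniformly positive definite.

Let $K=(M^\top WM)^{-1}M^\top W$ and $P=\lambda K\Sigma K^\top$. Since $W\Sigma W\preceq W$, inequality (7) gives $P\preceq(1+\eta)P_{CR}$. Since $KM=I$, the covariance of $Kz-\mathcal I^{-1}\psi$ equals $K\Sigma K^\top-\mathcal I^{-1}$. Hence $P\succeq P_{CR}$.

*Step 2: the normal matrix.* For a fixed smooth compactly supported $\kappa$, the bounded noise spectrum and (1) give
$$\mathbb E(\kappa\star v)^2=O(T),\qquad\mathbb E(\kappa\diamond y)^2=O(\Delta^2). \tag{8}$$
If the sampled filters in $\varphi_j$ are replaced by CT convolutions and $y$ by $x$, the result is $\kappa_j*\psi$. By (8) and Lemma 9, this replacement has mean square error $o(1)$. By stationarity and independence,
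$$\mathbb E\{\xi_j\,(\kappa_j*\psi)^\top\}=\mathbb E\{z_j\psi^\top\}.$$
The entries of $H$ have variance $O(1/(NT))$ by Lemma 10. Therefore $H=M+o_p(1)$.

*Step 3: the equation error.* Write $D_\kappa w=\kappa\star w-\kappa*w$ and
$$\varepsilon_j=D_{\kappa_j}x-D_{B^*(p)f_j}u.$$
The system equation gives $\kappa_j*x=(B^*(p)f_j)*u$. Consequently
$$y_{f_j}-\varphi_j^\top\theta^*=y_{\kappa_j}-(B^*(p)f_j)\star u=\kappa_j\star v+\varepsilon_j-\kappa_j\diamond y.$$
Thus $g-H\theta^*=S+R$, where
$$S_j=\operatorname{av}\{\xi_j^\circ\,(\kappa_j\star v)\},$$
$$R_j=\operatorname{av}\{\xi_j\varepsilon_j+(\xi_j-\xi_j^\circ)(\kappa_j\star v)-\xi_j(\kappa_j\diamond y)\}.$$
Lemma 9 gives $\mathbb E\varepsilon_j^2=O(T^\alpha)$. Applying Lemma 10 to the three terms of $R_j$ and using (8), we find
$$\operatorname{Var}R_j=O\Big(\frac{T^{\alpha-1}+T+\Delta^2/T}{N}\Big)=o(1/N). \tag{9}$$
The mean of $R_j$ is
$$\mathbb ER_j=\mathbb E\{\xi_j^\circ\varepsilon_j\}-\mathbb E\{\xi_j^\circ(\kappa_j\diamond x)\}+\mathbb E\{(\xi_j-\xi_j^\circ)(\kappa_j\star v-\kappa_j\diamond v)\}. \tag{10}$$

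The first term is $O(T^\gamma)$ in each design, by Lemma 9. In D2 and D3 the additional factor $T^r$ arises because $\xi_j^\circ=x$.

The second term is zero in D1 and D2 for small $T$. In D3, the inequality $Q\ge\alpha+2r$ gives, for all $t$ and $t'$,
$$|\mathbb E\{x(t)\nabla^Qx(t')\}|\le C\int\min(1,|\omega\Delta|)^Q\langle\omega\rangle^{-\alpha-2r}d\omega=O(\Delta^{\alpha+2r-1}).$$
The second term is then $O(\Delta^{\alpha+2r})$, which is $o(T^{\alpha+r})$.

The third term involves only noise covariances at lags beyond $q$, with weights of bounded absolute sum. It is $O(e^{-q/L})$, which is smaller than every power of $T$. Altogether,
$$R=O(T^\gamma)+o_p(N^{-1/2}). \tag{11}$$

*Step 4: the leading term.* Exchanging the sums gives
$$S=\frac1{N'}\sum_{l=1}^N\zeta_l\,v(t_l),\qquad\zeta_{l,j}=T\sum_{k\in\mathcal K}\kappa_j(t_k-t_l)\,\xi_j^\circ(t_k).$$
Each $\zeta_l$ is bounded in mean square. Except for $O(1/T)$ indices near the ends of the record, $\zeta_{l,j}=(\kappa_j^\vee\star\xi_j^\circ)(t_l)$. Let $\zeta$ and $Z$ have rows $\zeta_l^\top$ and $z^\top(t_l)$. Lemma 9 gives, in the Frobenius norm,
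$$N^{-1}\mathbb E\|\zeta-Z\|^2=O\big(T^\alpha+(NT)^{-1}\big)\to0.$$
Given $u$, the vector $\sqrt NS$ is exactly Gaussian with mean zero. By Lemmas 11 and 10, its conditional covariance is
$$\frac N{N'^2}\zeta^\top C_N\zeta=\frac1NZ^\top C_NZ+o_p(1)=\frac\lambda NZ^\top Z+o_p(1)=\lambda\Sigma+o_p(1).$$
Taking expectations of conditional characteristic functions shows that $\sqrt NS=O_p(1)$ and $\sqrt NP^{-1/2}KS\to\mathcal N(0,I)$.

*Step 5: the estimated weights.* Steps 1–4 give
$$\theta_0^N-\theta^*=(H^\top H)^{-1}H^\top(S+R)=o_p(1).$$
The entries of $\operatorname{av}\{z^Nz^{N\top}\}$ are quadratic polynomials in the coefficients of $A_0$. The coefficients of these polynomials are sample covariances of the signals $(f_j^{(l)})^\vee\star\xi_j$. As in Step 2, they differ by $o_p(1)$ from the covariances of the signals $(f_j^{(l)})^\vee*\xi_j^\circ$. Hence $W^N=W+o_p(1)$, and
$$\theta^N-\theta^*=(K+o_p(1))(S+R).$$
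With (11) and Step 4, this proves Statement 1.

*Step 6: exact efficiency.* Let $NT^{2\gamma}\to0$. For each integer $l\ge1$, fix a tuning given by Statement 1 for $\eta=1/l$. With this tuning, let $\pi_N(l)$ be the supremum over $\mathcal C$ of the Prokhorov distance between $\mathcal N(0,I)$ and the law of $\sqrt NP_{CR}^{-1/2}(\theta^N-\theta^*)$. By (5), $\limsup_N\pi_N(l)\to0$ as $l\to\infty$. Hence $\pi_N(l_N)\to0$ if $l_N\to\infty$ slowly enough. This proves Statement 2. ∎

**Remark 3.** With D1, the roughness exponent $\alpha$ enters the negligible variance (9) but not the order of the bias. For a Matérn input of any roughness, $\beta$ may be taken as large as desired. The CRLB is then attained under (3) whenever $T=O(N^{-\epsilon})$ for some $\epsilon>0$.

Rational spectra permit still slower sampling. Recall that $f$ is of Gevrey order $\sigma>1$ if $|f^{(j)}|\le C^{j+1}(j!)^\sigma$ on compact sets. We use three standard facts [10, Chapter 1]. Such functions form an algebra that contains the analytic functions and is closed under differentiation. The algebra contains admissible choices of $f_0$. Its compactly supported members satisfy $|\hat f(\omega)|\le C'\exp(-c|\omega|^{1/\sigma})$, with $C'$ and $c>0$ determined by $C$, $\sigma$ and the support.

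**Corollary 4 (Rational input spectra).** *Use D1 with $f_0$ of Gevrey order $\sigma>1$. Suppose that (3) holds and $T(\log N)^\sigma\to0$. Then there are sequences $J_N$ and $\rho_N$ such that $\sqrt N(\theta^N-\theta^*)\to\mathcal N(0,P_{CR})$ in distribution for every fixed experiment in $\mathcal C$ with a rational input spectrum.*

*Proof of Corollary 4.* For $w_1,w_2\in\{u,x\}$, let $\mathcal R(\tau)=\mathbb E\{w_1(t)w_2(t-\tau)\}$. The cross-spectra are rational, so $\mathcal R$ is an exponential polynomial on each open half-line. Let $\mathcal C_l$ be the set of experiments with rational $\Phi$ for which all these exponential polynomials are bounded by $le^{l|\tau|}$ for $\tau\in\mathbb C$. The sets $\mathcal C_l$ increase, and their union contains every experiment in question.

Let $\kappa$ be a derivative of a gapped kernel. Its support lies in one open half-line, so $\kappa\mathcal R$ is of Gevrey order $\sigma$, uniformly on $\mathcal C_l$. By Poisson summation,
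$$\mathbb E\{w_1D_\kappa w_2\}=\sum_{k\ne0}\widehat{\kappa\mathcal R}(k\omega_s)=O\big(\exp(-cT^{-1/\sigma})\big).$$
This bounds the first term of (10). The second term is zero for small $T$, and the third is $O(e^{-c/T})$ because of the gap.

Since $T^{-1/\sigma}/\log N\to\infty$, we obtain $\sqrt N\,\mathbb ER\to0$ uniformly on $\mathcal C_l$, for every fixed $J$. The rest of the proof of Theorem 2 is unchanged, with the supremum in $\pi_N(l)$ taken over $\mathcal C_l$. ∎

### 3.3 Systems with Identical Sampled Data

We now turn to what no estimator can do. A change in the system can be hidden exactly by moving a little input power between aliased frequencies.

**Theorem 5 (Indistinguishable systems).** *Consider an experiment in $\mathcal C(\alpha,\beta,L)$ with $\theta^*$ in the interior of $\Theta$, a Gaussian input, and $\Phi\ge L^{-1}\langle\omega\rangle^{-\beta}$. There is $c>0$ such that the following holds for every $T\in(0,1]$.*

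1. *If $|\delta|\le cT^{\beta+r}$, there is an experiment in $\mathcal C(\alpha,\beta,2L)$ with system*
$$\frac{B^*(p)}{A^*(p)+\delta p^rB^*(p)}$$
*whose entire sampled record $\{u(t_k),y(t_k)\}_{k\in\mathbb Z}$ has the same law as in the given experiment.*

2. *If $|\delta|\le cT^\beta$, there is an experiment in $\mathcal C(\alpha,\beta,2L)$ with system $(1+\delta)G^*$ that has the same sampled input spectrum and the same sampled input-output cross-spectrum as the given experiment.*

*Proof of Theorem 5, Statement 1.* We drop the stars. Let $A_\delta=A+\delta p^rB$. Its constant term is one, and its leading coefficient is $a_\delta=a_1+\delta b_0$. For small $c$, the new parameter lies in $\Theta$.

We keep the noise and construct a Gaussian input with spectrum $\Phi_\delta$. By Gaussianity, it suffices to match the spectral matrices of the sampled pair $(u,x)$.

Fix $\omega\in(0,\pi/T)$, and put $\omega_k=\omega+k\omega_s$ and $\phi_k=\Phi(\omega_k)/|A(i\omega_k)|^2$. In sums over $k\in\mathbb Z$, polynomials are evaluated at $i\omega_k$. Up to the factor $1/T$, the entries of the sampled spectral matrix at $\omega$ are
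$$\sum_k\phi_k|B|^2,\qquad\sum_k\phi_kB\bar A,\qquad\sum_k\phi_k|A|^2.$$
Set $\Phi_\delta(\omega_k)=|A_\delta(i\omega_k)|^2(\phi_k+\mu_k)$ with real $\mu_k$. The three entries are preserved exactly when
$$\sum_k\mu_k|B|^2=0, \tag{12}$$
$$\sum_k\mu_kB\bar A_\delta=-\delta(-i)^r\sum_k\phi_k\omega_k^r|B|^2, \tag{13}$$
$$\sum_k\mu_k|A_\delta|^2=\sum_k\phi_k\big(|A|^2-|A_\delta|^2\big). \tag{14}$$

As polynomials in frequency, $|B|^2$, $B\bar A_\delta$ and $|A_\delta|^2$ have the degrees $2m<n+m<2n$. The last two have leading coefficients $(-i)^rb_0a_\delta$ and $a_\delta^2$. Divided differences therefore make the system triangular. Let
$$e_k^{(j)}=\frac{(-1)^{j-k}}{j!\,\omega_s^j}\binom jk\quad(0\le k\le j),\qquad e_k^{(j)}=0\quad\text{otherwise}.$$
For a polynomial $F$, the sum $\sum_ke_k^{(j)}F(\omega_k)$ is zero if $\deg F<j$, and is the leading coefficient if $\deg F=j$. For real $F$, it equals $F^{(j)}/j!$ at some point of $[\omega_0,\omega_j]$.

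Take $\mu_k=s_1e_k^{(n+m)}+s_2e_k^{(2n)}$. Then (12) holds automatically. Equations (13) and (14) hold for the real numbers
$$s_1=-\frac{\delta}{b_0a_\delta}\sum_k\phi_k\omega_k^r|B|^2,$$
$$s_2=\frac1{a_\delta^2}\Big[\sum_k\phi_k\big(|A|^2-|A_\delta|^2\big)-s_1\sum_ke_k^{(n+m)}|A_\delta|^2\Big].$$
Up to a null set, the frequencies $\omega_k$ and their negatives partition the real line. We may thus extend $\Phi_\delta$ to an even function. The matching conditions at $-\omega$ follow by conjugation.

It remains to show that $\Phi_\delta$ is an admissible spectrum. The sum $\sum_k\Phi(\omega_k)$ is bounded uniformly in $\omega$ and $T$. The functions $G$ and $(i\omega)^rG$ are bounded, and $A_\delta/A=1+\delta(i\omega)^rG$. Hence $s_1$ and the right side of (14) are $O(|\delta|)$.

The derivative of $|A_\delta|^2$ of order $n+m$ has degree $r$, so $s_2=O(|\delta|T^{-r})$. Therefore
$$\mu_k=O\big(|\delta|T^{n+m}+|\delta|T^{2n-r}\big)=O(|\delta|T^{n+m}).$$
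Only $0\le k\le2n$ contribute, and for these indices $|A_\delta|^2=O(T^{-2n})$. We conclude that
$$\Phi_\delta=|A_\delta/A|^2\,\Phi+E,\qquad|E|\le C|\delta|T^{-r},$$
where $E$ is supported in $|\omega|\le(2n+1)\omega_s$. For $|\delta|\le cT^{\beta+r}$ this gives $|E|\le C'c\langle\omega\rangle^{-\beta}$.

The function $|A_\delta/A|^2-1$ is rational and bounded, and its $j$-th derivative is $O(|\delta|\langle\omega\rangle^{-j})$. For small $c$ we thus have $\Phi_\delta\ge\Phi/2$. Assumption 4 holds with constant $2L$, smooth part $|A_\delta/A|^2\Phi_1$ and irregular part $|A_\delta/A|^2\Phi_2+E$. ∎

*Proof of Theorem 5, Statement 2.* Put
$$\Phi_\delta(\omega_k)=\frac{\Phi(\omega_k)}{1+\delta}+s\,e_k^{(2n)}|A(i\omega_k)|^2,\qquad s=\frac{\delta}{(1+\delta)a_1^2}\sum_k\Phi(\omega_k).$$
Then $\sum_k\Phi_\delta(\omega_k)=\sum_k\Phi(\omega_k)$. Since $B\bar A$ has degree below $2n$, also $\sum_k(1+\delta)G\,\Phi_\delta(\omega_k)=\sum_kG\,\Phi(\omega_k)$. The added term is $O(|\delta|)$ and is supported in $|\omega|\le(2n+1)\omega_s$. Admissibility for $|\delta|\le cT^\beta$ follows as before. ∎

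**Remark 6.** By Statement 1, no estimator is consistent at every experiment of $\mathcal C(\alpha,\beta,2L)$ when $T$ is fixed. Statement 2 explains why D2 and D3 use output instruments. With any hold, the large-sample equations of SRIVC involve only the sampled input spectrum and cross-spectrum. Any method whose limit is determined by these two spectra has a worst-case asymptotic bias of order at least $T^\beta$. The exponent $\beta+r$ cannot be reached without further information, such as the output spectrum.

### 3.4 The Sampling Threshold

The preceding results combine into a necessary and sufficient condition.

**Theorem 7 (Exact threshold and minimax rate).** *Let (3) hold, let $L$ be sufficiently large given $\alpha$ and $\beta$, and put $\epsilon_N=N^{-1/2}+T^{\beta+r}$.*

1. *A uniformly efficient estimator on $\mathcal C$ exists only if $NT^{2(\beta+r)}\to0$. Moreover, there is $c>0$ such that every estimator $\vartheta^N$ based on the samples satisfies*
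$$\sup_{\mathcal C}\mathbb P\big\{\|\vartheta^N-\theta^*\|\ge c\,\epsilon_N\big\}\ge\tfrac14 .$$

2. *Suppose that $\beta=\alpha$ or $2m\le\alpha+1$. Then the estimator (2), suitably tuned, has error $O_p(\epsilon_N)$ uniformly. A uniformly efficient estimator exists if and only if*
$$NT^{2(\beta+r)}\to0.$$

*Proof of Theorem 7.* Take an interior point $\theta^*$, white noise of unit variance, and a Gaussian input with $\Phi=\langle\omega\rangle^{-\alpha}$. For large $L$, Theorem 5 applies with $L/2$ in place of $L$. The parameter in its first statement is $\theta^*+\delta\bar b$, where $\bar b\neq0$ is a fixed vector.

Suppose that $NT^{2(\beta+r)}$ is bounded away from zero along a subsequence. Along it we may take $\delta=c_1N^{-1/2}$ with some $c_1>0$. An estimator has the same law in the two experiments. If it is efficient in the first, then in the second
$$\sqrt N(\vartheta^N-\theta^*-\delta\bar b)\to\mathcal N(-c_1\bar b,P_{CR}).$$
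Uniform efficiency forces every such limit to have mean zero, because $P_{CR}$ is bounded on $\mathcal C$. This is a contradiction.

Next take the largest $\delta$ allowed by Theorem 5. The two laws coincide, so under one of them the error is at least $|\delta|\|\bar b\|/2$ with probability at least $1/2$. This gives the lower bound of order $T^{\beta+r}$.

For the order $N^{-1/2}$, keep the input and the noise and move $\theta^*$ by $c_2N^{-1/2}$. The Kullback-Leibler divergence between the two laws is $O(c_2^2)$, even if the whole input path is observed. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of them the error is then at least $c_2N^{-1/2}/2$ with probability at least $1/4$. The larger of the two bounds proves Statement 1.

Statement 2 follows from Statement 1 and Theorem 2, with D3 if $\beta=\alpha$ and D2 if $2m\le\alpha+1$. ∎

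**Remark 8.** The exact threshold is not determined when both $\beta>\alpha$ and $2m>\alpha+1$. In that case $NT^{2\max(\beta,\alpha+r)}\to0$ is sufficient, by D1 or D3, and $NT^{2(\beta+r)}\to0$ is necessary.

## 4 An Analytical Example

We compare the results with SRIVC on a first order system. Let $G^*(p)=b/(ap+1)$ with $a,b>0$. Let the noise be white, and let $u$ be the Gaussian process with covariance $e^{-|\tau|}$. Then $\Phi=2/(1+\omega^2)$, so that $\alpha=2$ and $r=1$.

### 4.1 SRIVC with a First-order Hold

Let $u_F$ be the FOH interpolation of the input samples, and let $x_F=G^*(p)u_F$. A converging point of SRIVC makes the output error orthogonal to the instruments [9, Appendix]. For fixed $T$, the large-sample form of the last of these equations is
$$F_T(\theta):=\mathbb E\Big\{\Big[\tfrac1{A(p)}u_F\Big](t_k)\,\Big(y(t_k)-\big[G(p)u_F\big](t_k)\Big)\Big\}=0.$$
At the true parameter, $bF_T(\theta^*)=\mathbb E\{x_F(t_k)(x(t_k)-x_F(t_k))\}$.

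Let $\bar u$ be the conditional mean of $u$ given its samples. By the Markov property, for $0\le s\le T$,
$$(u_F-\bar u)(t_l+s)=\varpi(T-s)\,u(t_l)+\varpi(s)\,u(t_{l+1}),\qquad\varpi(s)=\frac sT-\frac{\sinh s}{\sinh T}.$$
Convexity gives $\varpi\ge0$, and a Taylor expansion gives $\varpi\ge cT^2$ on $[T/3,2T/3]$. Since $x_F$ depends only on the samples,
$$bF_T(\theta^*)=-\int_0^\infty\frac ba\,e^{-s/a}\,\mathbb E\{x_F(t_k)\,(u_F-\bar u)(t_k-s)\}\,ds.$$
The covariances $\mathbb E\{x_F(t_k)u(t_l)\}$ are positive, and they are bounded below for $|t_k-t_l|\le2$. Hence $F_T(\theta^*)\le-c'T^2$.

The function $F_T$ is Lipschitz near $\theta^*$, uniformly in $T$, because $\mathbb Eu_F(t)^2\le1$ and the impulse responses are Lipschitz in $\theta$ in the $L^1$ norm. Every root of $F_T$ is therefore at distance at least $c''T^2$ from $\theta^*$. This asymptotic bias is small compared with $N^{-1/2}$ only if $1/T\gg N^{1/4}$.

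### 4.2 The Proposed Estimator

For the same experiment, Corollary 4 gives the CRLB under (3) as soon as $1/T\gg(\log N)^\sigma$ for some $\sigma>1$.

Suppose instead that only the decay $\Phi=O(\omega^{-2})$ may be assumed, so that $\beta=\alpha=2$. By Theorem 7, uniform efficiency is then possible exactly when $1/T\gg N^{1/6}$. By Remark 6, no choice of hold makes the worst-case bias of SRIVC negligible unless $1/T\gg N^{1/4}$.

## 5 Conclusion

For the stationary inputs considered here, the Cramér-Rao bound of [9] can be attained without knowing the intersample behaviour, provided that the sampling period shrinks fast enough and the record length grows. Rough inputs do not force rapid sampling. For rational spectra a polylogarithmic sampling frequency is enough. When $\beta=\alpha$ or $2m\le\alpha+1$, the condition $NT^{2(\beta+r)}\to0$ is necessary and sufficient for uniform efficiency.

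The results are asymptotic, and they do not say how to choose $J$ and $\rho$ for a given record. They require open-loop data and noise whose memory is bounded when measured in samples. The threshold in the case of Remark 8 remains open.

## Appendix

Assumptions 1–4 are in force throughout. For $w\in\{u,x\}$, let $F_w\in\{1,G^*\}$ be the frequency response from $u$ to $w$.

**Lemma 9 (Sampling a smooth kernel).** *Let $\kappa$ be real, smooth and compactly supported, and let $D_\kappa w=\kappa\star w-\kappa*w$. Let $w_1,w_2\in\{u,x\}$, and let $\ell\in\{0,1,2\}$ count how many of them equal $x$. Then*
$$\mathbb E(D_\kappa w_2)^2=O(T^\alpha),\qquad\mathbb E\{w_1D_\kappa w_2\}=O(T^{\alpha+\ell r}).$$
*If $\kappa$ vanishes near the origin, the second bound improves to $O(T^{\beta+\ell r})$.*

*Proof of Lemma 9.* By Poisson summation, $D_\kappa$ has frequency response $\sum_{k\ne0}\hat\kappa(\omega-k\omega_s)$. For a rapidly decreasing function $\chi$ and $s>1$, the inequality $\langle k\omega_s\rangle\le\sqrt2\langle\omega\rangle\langle\omega-k\omega_s\rangle$ gives
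$$\sum_{k\ne0}\int|\chi(\omega-k\omega_s)|\,\langle\omega\rangle^{-s}d\omega\le C\sum_{k\ne0}\langle k\omega_s\rangle^{-s}=O(T^s). \tag{15}$$
The sum $\sum_k|\hat\kappa(\omega-k\omega_s)|$ is bounded uniformly in $\omega$ and $T$. The first claim thus follows from (15) with $s=\alpha$. Next,
$$\mathbb E\{w_1D_\kappa w_2\}=\frac1{2\pi}\sum_{k\ne0}\int\hat\kappa(\omega-k\omega_s)\,\bar F_{w_1}F_{w_2}\Phi\,d\omega,$$
and (15) with $s=\alpha+\ell r$ gives the second claim.

For the third claim, split $\Phi=\Phi_1+\Phi_2$. The contribution of $\Phi_2$ is $O(T^{\beta+\ell r})$ by (15). Since $\kappa$ vanishes near the origin, $\kappa(t)=t^\nu\kappa_0(t)$ with $\kappa_0$ smooth and compactly supported, and $\hat\kappa=i^\nu\hat\kappa_0^{(\nu)}$. Integrate by parts $\nu$ times in the contribution of $\Phi_1$. The $j$-th derivative of $G^*(i\omega)$ is $O(\langle\omega\rangle^{-r-j})$, so
$$(\bar F_{w_1}F_{w_2}\Phi_1)^{(\nu)}=O(\langle\omega\rangle^{-\alpha-\nu-\ell r}).$$
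As $\alpha+\nu\ge\beta$, the claim follows from (15) with $\chi=\hat\kappa_0$. ∎

**Lemma 10 (Variance of sample covariances).** *Let $w_1$ and $w_2$ be sequences of the form*
$$w(t_k)=\int u(t_k-s)\,\mu(ds)+\sum_l\pi_l\,v(t_{k-l}),$$
*where the signed measure $\mu$ and the weights $\pi_l$ may depend on $T$, and $\int\langle s\rangle|\mu|(ds)+\sum_l|\pi_l|=O(1)$. The average of $w_1w_2$ over any $N'$ sampling instants has variance $O(\mathbb Ew_2^2/(N'T))$. If $w_1=v$, the variance is $O(\mathbb Ew_2^2/N')$.*

All signals to which the lemma is applied in Section 3 have this form.

*Proof of Lemma 10.* Let $C_{11}$, $C_{22}$ and $C_{12}$ be the covariance matrices of the two sample vectors. In the Gaussian case, the variance of $\sum_kw_1(t_k)w_2(t_k)$ is
$$\operatorname{tr}(C_{11}C_{22})+\operatorname{tr}(C_{12}^2)\le2\|C_{11}\|\operatorname{tr}C_{22}=2\|C_{11}\|\,N'\,\mathbb Ew_2^2.$$
The inequality holds because $C_{12}=C_{11}^{1/2}UC_{22}^{1/2}$ with $\|U\|\le1$. The norm $\|C_{11}\|$ is at most the supremum of the sampled spectrum of $w_1$. This is $O(1+T^{-1}\sup_\omega\sum_k\Phi(\omega+k\omega_s))=O(1/T)$ in general, and $O(1)$ if $w_1=v$.

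For a Lévy-driven input there is one further term,
$$\operatorname{cum}_4(\Lambda(1))\int\Big(\sum_kh_1(t_k-s)\,h_2(t_k-s)\Big)^2ds,\qquad h_j=\mu_j*h.$$
It vanishes if $w_1=v$. Otherwise $|h_1(t)|\le C\langle t\rangle^{-1}$, so $\sum_kh_1(t_k-s)^2=O(1/T)$ uniformly in $s$. Also $\int h_2^2\le\mathbb Ew_2^2$. By the Cauchy-Schwarz inequality, the term is $O(N'\,\mathbb Ew_2^2/T)$. Division by $N'^2$ completes the proof. ∎

**Lemma 11 (Slow signals see white noise).** *Let $w$ be a zero-mean stationary process with spectrum $O(\langle\omega\rangle^{-\alpha-2})$, and let $\mathbf w=[w(t_1)\ \dots\ w(t_N)]^\top$. Then $N^{-1}\mathbb E\|C_N\mathbf w-\lambda\mathbf w\|^2=O(T^2+1/N)$.*

*Proof of Lemma 11.* Since $\alpha>1$, the spectrum has a finite second moment, and $\mathbb E(w(t+s)-w(t))^2\le Cs^2$. The $k$-th entry of $C_N\mathbf w-\lambda\mathbf w$ is
$$\sum_{l=1}^Nc_{k-l}\big(w(t_l)-w(t_k)\big)-w(t_k)\sum_{l\notin[1,N]}c_{k-l}.$$
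By Assumption 2, its root mean square is $O(T+e^{-\min(k,N+1-k)/L})$. Squaring and averaging gives the claim. ∎

**Lemma 12 (The instruments retain all the information).** *Use D1, D3, or D2 with $2m\le\alpha+1$, and let $z_j$ be given by (6). For every $\epsilon>0$ there are $J_0$ and $C_0$ such that, for each experiment in $\mathcal C$, some real matrix $\Gamma$ with $\|\Gamma\|\le C_0$ satisfies*
$$\mathbb E\big\|\psi-\Gamma^\top[z_1\ \dots\ z_{J_0}]^\top\big\|^2\le\epsilon.$$

*Proof of Lemma 12.* Fix $\theta^*\in\Theta$ and drop the stars. Let $\mathcal H$ be the real Hilbert space of functions with $Y(-\omega)=\overline{Y(\omega)}$ and
$$\|Y\|^2=\int|Y|^2\langle\omega\rangle^{-\alpha}d\omega<\infty.$$
It contains the frequency responses of the entries of $\psi$. It also contains those of the $z_j$, which are $\overline{A\hat f_j}\,F_{\xi_j^\circ}$. We show that the latter span a dense subspace.

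Let $Y\in\mathcal H$ be orthogonal to all of them. For each noise-free instrument $w$ of the design, put
$$V_w=A\bar F_w\,Y\langle\omega\rangle^{-\alpha}.$$
Since $\alpha>1$, the function $Y\langle\omega\rangle^{-\alpha}$ is integrable, so $V_w$ is a tempered distribution. Orthogonality states that $\int\hat f\,V_w\,d\omega=0$ for every kernel $f$ of the design. In other words, the Fourier transform of $V_w$ annihilates these kernels.

By continuity, it also annihilates the corresponding translates and dilates of $f_0$ with real parameters. These form approximate identities at every point in D3, and at every non-zero point in D1 and D2. Hence $V_x=0$ in D3, which gives $Y=0$. In D1 and D2, the Fourier transform of $V_w$ is supported at the origin, so $V_w$ is a polynomial almost everywhere.

In D2 we have $|V_x|=|B||Y|\langle\omega\rangle^{-\alpha}$, and therefore
$$\|Y\|^2=\int\frac{|V_x|^2\langle\omega\rangle^\alpha}{|B|^2}\,d\omega.$$
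For a non-zero polynomial $V_x$ this integral diverges, because $\alpha-2m\ge-1$. Thus $Y=0$.

In D1 both $V_u$ and $V_x=\bar GV_u$ are polynomials, and $A(-i\omega)V_x=B(-i\omega)V_u$. By coprimeness, $A(-i\omega)$ divides $V_u$. If $V_u\ne0$, its degree is thus at least $n$, and
$$\|Y\|^2=\int\frac{|V_u|^2\langle\omega\rangle^\alpha}{|A|^2}\,d\omega=\infty.$$
Again $Y=0$, and density follows in all three designs.

For each $\theta^*$, a finite combination of the responses of the $z_j$ therefore approximates the response of $\psi$ in $\mathcal H$ to any prescribed accuracy. All these responses depend continuously on $\theta^*$, so the same combination works in a neighbourhood. Finitely many such neighbourhoods cover $\Theta$, which gives $J_0$ and $C_0$. Finally, $\Phi\le2L\langle\omega\rangle^{-\alpha}$, so the mean square error is at most $L/\pi$ times the squared error in $\mathcal H$, for every input in the class. ∎
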